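# Local Communication, Feedback and Position Information in the Sensing of Compressible Fields

Claude

*Autonomous unpublished manuscript*

**Abstract—** Compressed sensing in a wireless sensor network spends sensor-to-sensor communication in order to save sensor-to-sink communication. We determine this tradeoff over all protocols, up to polylogarithmic factors, for $N$ sensors on a square grid when sink broadcasts and sensor silence are free. Suppose that the readings are within Euclidean distance $\varepsilon$ of one of $2^H$ known vectors in the unit ball, that each sensor can learn the readings within $R$ hops, and that the sink collects short packets in $t\le\log N$ rounds. For $H$ between a polylogarithm and $N$, reconstruction with error $O(\varepsilon)$ under the worst such model takes
$$H\cdot\min\{\varepsilon^{-2},\,N/\max(H,(R+1)^2)\}^{1/t}$$
packets. If no sensor knows its position and $R\ge1$, the term $N/R^2$ must be added. For fields that are $K$-sparse in a worst-case orthonormal basis, with $K$ above a polylogarithm, the displayed formula with $H=K$ is tight when $t=1$, when $R$ is bounded, or when $\varepsilon^{-2}\le N/(K(R+1)^2)$. With unlimited feedback and known grid positions, $O(H)$ one-bit alarms suffice without any local communication. These decoders take exponential time. Under a restricted isometry condition, we also give a polynomial-time decoder that needs no prior position information at the sink.

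## I. INTRODUCTION

A wireless sensor network that monitors a physical field produces far more readings than the field has degrees of freedom. Compressed sensing (CS) [2] suggests that the traffic to the sink should depend only on the latter number. However, each CS measurement mixes all readings, so the sensors must cooperate before they can compress. Lindberg, Graell i Amat and Wymeersch [1] studied this problem for a sink that broadcasts for free but does not know where the sensors are. They interpolate the field to a grid, spread random projections by consensus, and weigh the number of consensus iterations against the number of reporting sensors. Their analysis gives a sufficient condition for one architecture. It leaves open how much communication is necessary, and what missing position information costs.

Earlier work falls into three groups. The first computes linear projections inside the network, by analog superposition [3], gossip [4], routing [5] or clustering [6], or runs the decoder there [7]. The second avoids dense mixing. Sparse random projections [8] are one example, and their guarantee deteriorates when the energy is concentrated on few sensors. The third is interactive source coding. Adler [9] showed that a sink which knows the joint distribution of the readings can collect them losslessly with $O(H+N)$ expected bits, where $H$ is their Shannon entropy. Lower bounds for that setting appear in [10].

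In the general-purpose schemes above, the total traffic grows at least linearly in $N$. To our knowledge, no earlier result gives matching bounds for robust reconstruction as a joint function of local communication and feedback. Likewise, positions can be estimated from the complete connectivity graph [11], but this does not tell us how much the sink needs to hear.

In this paper, we let each sensor decide from its data whether to transmit, as in sensor censoring [12]. Our contributions are:

1. a protocol and a converse that determine the worst-case tradeoff up to polylogarithmic factors, together with converses for sparse fields (Theorems 2–4);
2. a protocol without local communication whose number of bits is at most a constant times the entropy of the field model (Theorem 5);
3. a polynomial-time protocol for positions unknown to the sink, and the cost of positions unknown to everyone (Theorems 6 and 7).

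The proofs use several known ideas. Inner products are estimated by length-squared sampling [13], [14] and medians of means [15]. The main converse combines round elimination [16] with pseudorandomness against low-communication protocols [17]. Exponents of the form $1/t$ are familiar from distributed linear programming [18]. Theorem 5 uses multiplicative weights [19] and a variant of min-wise hashing [20], and Theorem 6 uses iterative hard thresholding [21].

*Notation:* Vectors and matrices are boldface, $\|\cdot\|$ is the Euclidean norm, and $\log$ has base two. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## II. SYSTEM MODEL

There is one sensor at each site of a $\sqrt N\times\sqrt N$ grid, and sensor $i$ holds a reading $x_i$. The sites may be thought of as the interpolation points of [1]. Grid distances are measured in the maximum norm. Until Section VI, each sensor knows its own site.

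A *field model* is a codebook $\mathcal U$ of at most $2^H$ vectors in the unit ball of $\mathbb R^N$, known to everyone. The vector $\boldsymbol x$ is *admissible* if
$$\|\boldsymbol x-\boldsymbol u^\star\|\le\varepsilon\quad\text{for some }\boldsymbol u^\star\in\mathcal U. \tag{1}$$
The perturbation is arbitrary. It covers measurement noise, interpolation error and model mismatch.

*Local communication.* Each sensor knows the readings and private random bits of all sensors within distance $R$. We call this its *view*, and we put $V=(R+1)^2$. The view contains everything that $R$ iterations of neighbor-to-neighbor communication can provide, whatever the message lengths. The case $R=0$ means no local communication.

*Global communication.* There are $t$ rounds. In each round the sink broadcasts an arbitrary message for free, and each sensor then sends any number of packets, possibly none. A packet has $B=\lceil C_B\log(N/\varepsilon)\rceil$ bits, where $C_B$ is a large constant. The sink receives the multiset of packets. The *transcript* is the sequence of these multisets.

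We fix a sufficiently large constant $C_0$. Throughout, $N$ is large, $H$ is an integer, and
$$\log N\le H\le N,\qquad V\le N,\qquad 1\le t\le\log N,\qquad 0<\varepsilon\le 1/(2C_0).$$

*Goal:* A protocol has *cost* at most $S$ if, for every admissible $\boldsymbol x$, with probability at least $2/3$ it uses at most $S$ packets and outputs $\hat{\boldsymbol x}$ with $\|\hat{\boldsymbol x}-\boldsymbol x\|\le C_0\varepsilon$. We seek the least cost $S^\star$ that can be achieved for every field model. The answer is governed by
$$\Gamma=\min\left\{\frac1{\varepsilon^2},\ \frac{N}{\max(H,V)}\right\}. \tag{2}$$

## III. COMPRESSED SENSING AND ENTROPY

In CS, $\boldsymbol x$ is within $\varepsilon$ of $\boldsymbol\Phi\boldsymbol\theta$, where $\boldsymbol\Phi$ is an orthonormal basis, $\|\boldsymbol\theta\|\le1$, and $\boldsymbol\theta$ has at most $K$ nonzero entries. Taking an $\varepsilon$-net on each support gives a codebook with
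$$H=\lceil K\log(eN/K)+K\log(3/\varepsilon)\rceil \tag{3}$$
for which (1) holds with $2\varepsilon$. Since $C_0$ is large, our upper bounds apply to sparse fields with this $H$. If it exceeds $N$, every sensor can simply report.

A matrix $\boldsymbol\Phi$ has the restricted isometry property (RIP) of order $k$ with constant $\delta$ if
$$(1-\delta)\|\boldsymbol\theta\|^2\le\|\boldsymbol\Phi\boldsymbol\theta\|^2\le(1+\delta)\|\boldsymbol\theta\|^2$$
for all $k$-sparse $\boldsymbol\theta$. We also use the Johnson–Lindenstrauss bound [22]: a matrix with $d$ rows and independent $\mathcal N(0,1/d)$ entries preserves the norm of a fixed vector within a factor of two, except with probability $2e^{-cd}$.

## IV. PROPOSED FRAMEWORK

The protocol has three steps. First, each block of $V$ sensors compresses its readings to at most $CH$ numbers, which together form a vector $\boldsymbol z$. Second, in each round the sink broadcasts its estimate $\boldsymbol y$ of $\boldsymbol z$, and each coordinate is reported with a probability that increases with its residual. Third, in the last round, all coordinates with a large residual are reported as well.

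Progress is measured in a truncated metric. Put
$$\lambda=\frac{\varepsilon}{\sqrt H},\qquad \kappa(a)=\lambda^2\big(1-e^{-a^2/\lambda^2}\big),\qquad \Delta(\boldsymbol z,\boldsymbol y)^2=\sum_i\kappa(z_i-y_i).$$
Then
$$\tfrac12\min(a^2,\lambda^2)\le\kappa(a)\le\min(a^2,\lambda^2). \tag{4}$$
Thus $\Delta^2$ measures the energy of the small residuals and counts the large ones. These two roles produce the two terms in (2).

**Lemma 1.** *Let each coordinate of $\boldsymbol z$ be held by one sensor and have an $O(\log(N/\varepsilon))$-bit description. Suppose that the sink knows $\boldsymbol y$ and $r>0$ with $\Delta(\boldsymbol z,\boldsymbol y)\le r$, and a set of at most $2^H$ vectors, one of which is within $\Delta$-distance $\eta$ of $\boldsymbol z$. For every $q\ge1$, one round with at most $24qH$ expected packets gives the sink a vector $\hat{\boldsymbol v}$ such that*
$$\Delta(\boldsymbol z,\hat{\boldsymbol v})\le3\eta+4r/\sqrt q$$
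*with probability at least $1-2^{-H}$.*

*Proof:* See Appendix A. ∎

**Theorem 2.** *Every field model has a protocol of cost at most $C\,tH\,\Gamma^{1/t}$.*

*Proof:* See Appendix B. ∎

## V. COMMUNICATION COST TRADE-OFF

### A. Converse for General Field Models

The following converse covers all protocols of Section II, including nonlinear ones and those that convey information by silence.

**Theorem 3.** *If $H\ge Ct^2B$, then*
$$S^\star\ge\frac{c}{t^3B}\,H\,\Gamma^{1/t}.$$

*Proof:* See Appendix C. ∎

In this range, Theorems 2 and 3 show that $S^\star$ equals $H\Gamma^{1/t}$ up to a power of $\log(N/\varepsilon)$. The hard model consists of $t+1$ nested layers. A sensor cannot tell that it belongs to an inner layer until the sink has learned the surrounding one, so an inexpensive round removes only one layer.

### B. Converse for Sparse Fields

**Theorem 4.** *Let $CB\log N\le K\le N$.*

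*(a) There is an orthonormal basis for which every protocol for $K$-sparse fields has cost at least*
$$\frac{c}{tB}\,K\min\left\{\frac1{\varepsilon^2},\frac N{KV}\right\}^{1/t}.$$

*(b) If $t=1$, there is an orthonormal basis for which the cost is at least*
$$\frac{c}{B^2}\,K\min\left\{\frac1{\varepsilon^2},\frac N{\max(K,V)}\right\}.$$

*Proof:* See Appendix D. ∎

By (3), these bounds match Theorem 2 up to polylogarithmic factors if $t=1$, if $R$ is bounded, or if $\varepsilon^{-2}\le N/(KV)$. In the other cases a further factor of at most $\min(K,V)^{1/t}$ separates the bounds. We do not close that gap.

### C. Unlimited Feedback

With more rounds, the logarithmic overhead can be removed. In an *alarm query*, the sink broadcasts an interval for each sensor and learns only whether some reading lies outside its interval. At most one transmission is needed, since the sensors can answer in turn and the sink can end the query at the first alarm.

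**Theorem 5.** *For every field model, $CH$ adaptive randomized alarm queries suffice to reconstruct any admissible $\boldsymbol x$ within $C_0\varepsilon$ with probability at least $0.9$. No local communication is used.*

*Proof:* See Appendix E. ∎

For sparse fields this is $O(K\log(eN/K)+K\log(1/\varepsilon))$ bits. For small $\varepsilon$, the usual packing argument shows that even an encoder which sees all of $\boldsymbol x$ needs this order. For comparison, adaptive one-bit CS [23] uses $O(K\log(N/K)\log(1/\varepsilon))$ signs of dense linear measurements, although its decoder is efficient.

## VI. POSITION INFORMATION

### A. Positions Unknown to the Sink

Here the sensors are at arbitrary positions $\boldsymbol s_i$, and each position is known only to its owner. The functions $\phi_1,\dots,\phi_n$ are known to everyone, and $\Phi_{ij}=\phi_j(\boldsymbol s_i)$. Hence the sink does not know $\boldsymbol\Phi$. In this subsection a packet carries one position, one reading and a short label.

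**Theorem 6.** *Let $0<\beta\le1/2$, and let $\boldsymbol\Phi$ have the RIP of order $3K$ with constant $\delta\le\beta/10$. Let $\boldsymbol x=\boldsymbol\Phi\boldsymbol\theta+\boldsymbol e$, where $\boldsymbol\theta$ is $K$-sparse, $\|\boldsymbol\theta\|\le1$ and $\|\boldsymbol e\|\le\varepsilon$. For every $t\ge1$ there is a polynomial-time $t$-round protocol without local communication that, with probability at least $2/3$, uses at most $CtK\beta^{-2}\log(2nt)$ packets and achieves*
$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|\le\beta^t+10\varepsilon.$$

*Proof:* See Appendix F. ∎

The RIP is required only of the matrix of all $N$ sensors. No interpolation and no incoherence assumption are needed. For an orthonormal $\boldsymbol\Phi$ and $\beta=\min(\varepsilon^{1/t},1/2)$, the packet count matches Theorem 4(a) up to polylogarithmic factors when $\varepsilon^{-2}\le N/(KV)$.

### B. Positions Unknown to Everyone

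We return to the grid and make the sensors *anonymous*. They run the same program and have independent private random bits. A sensor knows the relative offsets within its view, including any visible part of the boundary, but it is not told its site. Let $S^\star_{\rm anon}$ be the analogue of $S^\star$.

**Theorem 7.** *If $R\ge1$ and $H\ge Ct^2B$, then*
$$\frac{c}{t^3B}\Big(\frac NV+H\Gamma^{1/t}\Big)\le S^\star_{\rm anon}\le C\log^2\!N\,\Big(\frac NV+H\Gamma^{1/t}\Big).$$
*The lower bound $cN/(t^3BV)$ already holds for a model consisting of two $1$-sparse vectors.*

*Proof:* See Appendix G. ∎

## VII. DISCUSSION

In this section we ignore polylogarithmic factors and consider worst-case models. A particular basis, such as the Fourier basis, can be cheaper.

Local communication has a threshold. By (2), it saves nothing until $V$ exceeds both $H$ and $N\varepsilon^2$. Beyond that point, the cost decreases as $V^{-1/t}$.

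As in [1], charge $C_{\rm loc}$ per sensor and local iteration, and charge $C_{\rm glo}$ per packet. For $t=1$ and $N\varepsilon^2\le H$, the best total cost with $R$ iterations is
$$N\big(C_{\rm glo}\min\{1,H/V\}+C_{\rm loc}R\big).$$
The minimizer of this expression jumps from $R=0$ to $R\approx\sqrt H$ when $C_{\rm glo}/C_{\rm loc}\approx\sqrt H$. A threshold effect was observed for consensus in [1], and we see that optimal protocols have one too.

Feedback can replace local communication entirely, since $\Gamma^{1/t}\le4$ for $t=\lfloor\log N\rfloor$. It cannot replace position knowledge at the sensors, because the term $N/V$ in Theorem 7 persists for all $t\le\log N$.

## VIII. CONCLUSION

We determined, up to polylogarithmic factors, the worst-case sink traffic needed to reconstruct a field of given entropy on a grid, both with and without position knowledge at the sensors. With enough feedback, sensors that know their sites but never talk to each other need only a constant times the entropy. Two questions remain open: the multi-round cost of sparse fields outside the regimes of Section V-B, and whether an efficient decoder can attain the bit count of Theorem 5.

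## APPENDIX

### A. Proof of Lemma 1

The Gaussian kernel is positive definite, so there is a map $\psi$ from $\mathbb R$ to a real Hilbert space with $\|\psi(a)-\psi(b)\|^2=\kappa(a-b)$. With $\Psi(\boldsymbol z)=(\psi(z_i))_i$, we have $\Delta(\boldsymbol z,\boldsymbol y)=\|\Psi(\boldsymbol z)-\Psi(\boldsymbol y)\|$.

Run $24H$ independent trials in parallel. In each trial, select coordinate $i$ independently with probability
$$p_i=\min\{1,\,q\,\kappa(z_i-y_i)/r^2\}.$$
The holder of a selected coordinate sends $i$, $z_i$ and the trial number. Since $\sum_ip_i\le q$, the packet bound follows.

For each trial, the sink forms $Z$ with components
$$Z_i=\psi(y_i)+\mathbb 1\{i\text{ selected}\}\,\frac{\psi(z_i)-\psi(y_i)}{p_i},$$
where the second term is zero if $p_i=0$. Then $\mathbb EZ=\Psi(\boldsymbol z)$. For a unit vector $w=(w_i)_i$,
$$\operatorname{Var}\langle Z,w\rangle\le\sum_{i:\,0<p_i<1}\frac{\kappa(z_i-y_i)\|w_i\|^2}{p_i}\le\frac{r^2}q. \tag{5}$$

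Let $m(w)$ be the median of $\langle Z,w\rangle$ over the trials. By the inequalities of Chebyshev and Hoeffding,
$$|m(w)-\langle\Psi(\boldsymbol z),w\rangle|\le2r/\sqrt q$$
except with probability $e^{-3H}$. Let $\mathcal W$ consist of the normalized differences $\Psi(\boldsymbol v)-\Psi(\boldsymbol v')$ of distinct vectors in the given set. Since $|\mathcal W|\le4^H$, the estimate holds for all $w\in\mathcal W$ except with probability $2^{-H}$.

The sink chooses $\hat{\boldsymbol v}$ in the set to minimize $\max_{w\in\mathcal W}|\langle\Psi(\hat{\boldsymbol v}),w\rangle-m(w)|$. The vector $\boldsymbol v^\star$ that is within $\eta$ of $\boldsymbol z$ has score at most $\eta+2r/\sqrt q$. Taking $w$ in the direction of $\Psi(\hat{\boldsymbol v})-\Psi(\boldsymbol v^\star)$ gives $\Delta(\hat{\boldsymbol v},\boldsymbol v^\star)\le2\eta+4r/\sqrt q$. The triangle inequality completes the proof.

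### B. Proof of Theorem 2

*Local compression.* Partition the grid into at most $4N/V$ blocks of side at most $R+1$. Each block is known to a leader inside it. If block $p$ has more than $d=CH$ sensors, let $\boldsymbol A_p$ be a public Gaussian matrix with $d$ rows. Otherwise let $\boldsymbol A_p$ be the identity. Since $H\ge\log N$, with probability at least $0.99$ every $\boldsymbol A_p$ preserves, within a factor of two, all distances among the restrictions of $\mathcal U\cup\{\boldsymbol x,\boldsymbol 0\}$ to its block.

Let $\boldsymbol A$ be the resulting block-diagonal matrix, and round $\boldsymbol A\boldsymbol x$ to multiples of $\varepsilon/\sqrt N$ to obtain $\boldsymbol z$. Then
$$\|\boldsymbol z-\boldsymbol A\boldsymbol u^\star\|\le3\varepsilon,\qquad\|\boldsymbol z\|\le5.$$
Moreover, $\boldsymbol z$ has $N'\le\min(N,4dN/V)$ coordinates. By (4),
$$\Delta(\boldsymbol z,\boldsymbol0)^2\le\min(25,N'\lambda^2)\le C_1^2\varepsilon^2\Gamma$$
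for a constant $C_1\ge18$.

*Rounds.* Put $r_j=C_1\varepsilon\,\Gamma^{(t-j)/(2t)}$, $q=64\Gamma^{1/t}$ and $\boldsymbol y^0=\boldsymbol0$. In round $j$, apply Lemma 1 with reference $\boldsymbol y^{j-1}$, radius $r_{j-1}$, the set $\boldsymbol A\mathcal U$ and $\eta=3\varepsilon$. Call the result $\boldsymbol y^j$. Except with total probability $t2^{-H}$, induction gives
$$\Delta(\boldsymbol z,\boldsymbol y^j)\le9\varepsilon+r_j/2\le r_j.$$

In round $t$, also report every coordinate with $|z_i-y_i^{t-1}|>\lambda$. By (4) there are at most $2r_{t-1}^2/\lambda^2=2C_1^2H\Gamma^{1/t}$ of them. Apply Markov's inequality to the packets of those rounds whose hypotheses hold. It follows that, with probability at least $2/3$, all steps succeed and at most $CtH\Gamma^{1/t}$ packets are sent.

*Decoding.* For the coordinates reported as large, set $\hat z_i=z_i$. For the others, let $\hat z_i$ be the projection of $y_i^t$ onto $[y_i^{t-1}-\lambda,\,y_i^{t-1}+\lambda]$. This interval contains $z_i$, so $|\hat z_i-z_i|\le\min(|y_i^t-z_i|,2\lambda)$. Hence
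$$\|\hat{\boldsymbol z}-\boldsymbol z\|^2\le8r_t^2=8C_1^2\varepsilon^2.$$

On each block, let $\hat{\boldsymbol x}_p$ be the codeword restriction that minimizes $\|\boldsymbol A_p\hat{\boldsymbol x}_p-\hat{\boldsymbol z}_p\|$. Then $\|\hat{\boldsymbol x}_p-\boldsymbol u_p^\star\|\le4\|\boldsymbol A_p\boldsymbol u^\star_p-\hat{\boldsymbol z}_p\|$. Summing squares over the blocks gives $\|\hat{\boldsymbol x}-\boldsymbol x\|\le C\varepsilon$.

### C. Proof of Theorem 3

We use two counting facts.

- **(F1)** There are at most $(t2^B+1)^a\le2^{2Ba}$ transcripts with at most $a$ packets.
- **(F2)** Let $k\ge42$, and fix a list of at most $2^{k/10}$ vectors in $\{\pm1\}^k$. A uniform sign vector is within Hamming distance $k/4$ of the list with probability at most $2^{k/10}e^{-k/8}\le1/10$.

Apply these to uniform readings $\pm k^{-1/2}$ on $k$ sensors. An error of at most $C_0\varepsilon\le1/2$ leaves at most $k/4$ wrong signs, so the cost satisfies
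$$S>k/(20B). \tag{6}$$
Let $c_1=\min\{1/72,\,1/(100C_0^2)\}$. If $c_1\Gamma<1$, then (6) with $k=H$ proves the theorem. We therefore assume $c_1\Gamma\ge1$.

*1) Layout.* Put
$$k=\Big\lfloor\frac H{26t}\Big\rfloor,\qquad b=\Big\lfloor\frac k{20tB}\Big\rfloor,\qquad Q=\lfloor(c_1\Gamma)^{1/t}\rfloor.$$
The hypothesis on $H$ gives $b\ge1$ and $k\ge\max(42,\log N)$.

A *cell* consists of $d=\min(V,k)$ sensors in a square of side $R+1$. Placing these squares with period $3(R+1)$ gives at least $N/(36V)$ cells, and no view meets two of them. A *leaf* consists of $\lceil k/d\rceil$ cells, and so has $k'\in[k,2k]$ sensors. There is room for $Q^t$ leaves.

The readings on these leaves will be $\pm(k'Q^t)^{-1/2}$, and all other readings will be zero. A successful reconstruction has at most $C_0^2\varepsilon^2k'Q^t\le k'/4$ wrong signs.

We construct a distribution on inputs. By averaging, it then suffices to treat deterministic protocols. We may assume that the sink broadcasts the whole transcript. All sensors that see a given cell are merged into one player, and the sink simulates the sensors that see no cell.

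*2) Pseudorandom patterns.* A *program* reads the cells once in a fixed order, keeps one of at most $2^{6k}$ states, and finally accepts or rejects. Its update at each cell is an arbitrary function of the state and the contents of that cell. As $N\le2^k$ and $d\le k$, there are at most $2^{2^{10k}}$ programs on any set of cells.

Draw $2^{23k}$ independent uniform sign patterns on such a set. Hoeffding's inequality and a union bound show that, for some outcome, every program's acceptance probability on this list is within $2^{-6k}$ of its acceptance probability on uniform signs. Fix one such list for each set of cells.

Let $\mu_0$ be uniform on one leaf. Define $\mu_j$ on $Q^j$ leaves as follows. Divide the leaves into $Q$ equal parts and choose a part $m$ uniformly. Fill it according to $\mu_{j-1}$, and fill the remaining cells with an independent element of their list. The support of $\mu_t$ has size at most
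$$2^{2k}(Q2^{23k})^t\le2^{26tk}\le2^H.$$
This support is our codebook.

Fixing the contents of some cells turns a program into a program on the other cells. By replacing one layer at a time, we obtain the following property.

- **(P)** Conditionally on $m$, a program's acceptance probability under $\mu_j$ is within $j2^{-6k}$ of its acceptance probability on uniform signs.

*3) Round elimination.* Suppose that $S\le Qb/(10t)$. In *game $j$*, the input has law $\mu_j$, and there are $t-j$ preliminary rounds followed by $j$ main rounds. A protocol wins if

- the preliminary rounds contain at most $(t-j)b$ packets in total,
- each main round contains at most $S$ packets, and
- the output has at most $k'/4$ wrong signs.

Let $P_j$ be the largest winning probability. Since $2Btb\le k/10$, (F1) and (F2) give $P_0\le1/10$.

Fix a protocol for game $j\ge1$. Let $E_m$ be the event that the preliminary budget is met, the first main round has at most $S$ packets, and more than $b$ of these come from part $m$. Every input belongs to at most $S/b$ of the events $E_m$.

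For a fixed preliminary transcript $\pi$ within the budget, the event that $\pi$ occurs and $E_m$ holds is recognized by a program. At each cell, the program computes what that player would send in each round if the earlier rounds agreed with $\pi$. It records the submultiset of $\pi$ produced so far, and rejects on any excess packet. It also keeps two counters for the first main round. This takes at most $2^{tb}(S+2)^2+1\le2^{6k}$ states, because $S\le Nk\le2^{2k}$.

There are at most $2^k$ choices of $\pi$. By (P),
$$\frac1Q\sum_m\mu_j(E_m\mid m)\le\frac S{Qb}+t2^{-5k}\le\frac1{5t}.$$

Now fix $m$ and all contents outside part $m$, and let the sink simulate the outside players. This gives a protocol on part $m$, whose input has law $\mu_{j-1}$. If the original protocol wins and $E_m$ fails, then the new protocol wins game $j-1$, with the first main round counted as preliminary. Therefore $P_j\le P_{j-1}+1/(5t)$, and $P_t\le3/10$.

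A protocol of cost $S$ would give $P_t\ge2/3$. Hence $S>Qb/(10t)\ge cH\Gamma^{1/t}/(t^3B)$.

### D. Proof of Theorem 4

In each part, if the minimum in the statement is at most a constant, the claim follows from (6) with $k=K$ and the standard basis. We therefore assume that it is large.

*(a)* Let $J=\lfloor K/(1+\log N)\rfloor$, and let $Q$ be the largest power of two with $Q^t\le c_1\min\{\varepsilon^{-2},N/(KV)\}$. Choose $J$ groups of $Q^t$ sensors so that no view contains two chosen sensors. Number the sensors in each group. The basis consists of the Haar basis of each group and the unit vectors of the unused sensors.

Independently in each group, choose nested dyadic intervals $I_0\supseteq\dots\supseteq I_t$ uniformly, with $|I_j|=Q^{t-j}$. Choose independent uniform signs $v_0,\dots,v_t$, and set the readings to $v_j(JQ^t)^{-1/2}$ on $I_j\setminus I_{j+1}$, where $I_{t+1}=\emptyset$. The readings are constant on every dyadic interval that does not contain $I_t$. Thus each group has at most $1+\log N$ nonzero coefficients, and $\boldsymbol x$ is a $K$-sparse unit vector.

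On success, at most $J/100$ of the innermost signs $v_t$ are wrong, and at most $J/100$ groups send more than $s=\lfloor100S/J\rfloor$ packets. By averaging, we can fix one group, the readings of the other groups and all randomness so that, with probability at least $0.65$, this group sends at most $s$ packets and its innermost sign is found. In particular $s\ge1$, since a fixed output is right with probability $1/2$.

Let $P_j$ be the best such probability with $Q^j$ players and $j$ rounds, so that $P_0=1/2$. For a sign $\sigma$, call one of the $Q$ top-level parts *$\sigma$-loud* if one of its players would transmit in the first round on reading the sign $\sigma$.

If more than $s+1$ parts are $\sigma$-loud for some $\sigma$, the budget is exceeded whenever the outermost sign is $\sigma$. The winning probability is then at most $1/2$. Otherwise, with probability at least $1-2(s+1)/Q$, the part containing the inner intervals is loud for neither sign. It is then silent whatever its readings, and the remaining rounds form a game of level $j-1$.

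Consequently $0.65\le P_t\le1/2+4ts/Q$. This gives $S\ge cJQ/t$, which implies (a).

*(b)* Use the leaves of Appendix C with $k=\lfloor K/(2+2\log N)\rfloor$ and $b=\lfloor k/(20B)\rfloor\ge1$. Let their number $Q$ be the largest power of two not exceeding $c_1\min\{\varepsilon^{-2},N/\max(K,V)\}$. Give all leaves the same uniform sign pattern $v$, except for one uniform leaf $m$, which gets an independent uniform pattern $v'$. Use the Haar basis across the leaves for each of the $k'$ coordinates of a leaf, and unit vectors elsewhere. The sparsity is at most $k'(1+\log Q)\le K$.

Let $n_l(v)$ be the number of packets sent by leaf $l$ on pattern $v$. Call $v$ *light* if $\sum_{l\ne l_0}n_l(v)\le S$ for some $l_0$. Success requires $v$ to be light, so it implies one of three events.

- The pattern $v$ is light and $v'$ is not. This has probability at most $1/4$.
- The pattern $v'$ is light and $n_m(v')>b$. This has probability at most $(S/b+1)/Q$.
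- We have $n_m(v')\le b$, and $v'$ is recovered with at most $k'/4$ errors. Conditioning on $(v,m)$ and using (F1) and (F2), this has probability at most $1/10$.

The three bounds must sum to at least $2/3$. Hence $S\ge b(0.3Q-1)$, which proves (b).

### E. Proof of Theorem 5

*1) The query.* Given a center $\boldsymbol y$ and a radius $r$, assign to sensor $i$ the interval
$$\Big(y_i-r\sqrt{E_i^-},\ y_i+r\sqrt{E_i^+}\Big),$$
where the $E_i^\pm$ are independent standard exponential variables.

Equivalently, take a unit-rate Poisson process on $N$ copies of $\mathbb R$. Put $\sigma(a)=a|a|$, and let $A_{\boldsymbol u}$ consist of the interval between $0$ and $\sigma(u_i-y_i)/r^2$ in each copy $i$. Then $\boldsymbol u$ raises an alarm exactly when $A_{\boldsymbol u}$ contains a point.

We have $|A_{\boldsymbol u}|=\|\boldsymbol u-\boldsymbol y\|^2/r^2$. The inequalities $\frac12(a-b)^2\le|\sigma(a)-\sigma(b)|\le|a-b|(|a|+|b|)$ give
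$$\frac{\|\boldsymbol u-\boldsymbol v\|^2}{2r^2}\le|A_{\boldsymbol u}\triangle A_{\boldsymbol v}|\le\frac{\|\boldsymbol u-\boldsymbol v\|(\|\boldsymbol u-\boldsymbol y\|+\|\boldsymbol v-\boldsymbol y\|)}{r^2}.$$
The answers for $\boldsymbol u$ and $\boldsymbol v$ differ with probability
$$p(\boldsymbol u,\boldsymb v)=e^{-|A_{\boldsymbol u}|}\big(1-e^{-|A_{\boldsymbol v}\setminus A_{\boldsymbol u}|}\big)+e^{-|A_{\boldsymbol v}|}\big(1-e^{-|A_{\boldsymbol u}\setminus A_{\boldsymbol v}|}\big).$$

Suppose that $\|\boldsymbol u-\boldsymbol y\|\le r\le\|\boldsymbol u-\boldsymbol v\|$. Then either $|A_{\boldsymbol v}\setminus A_{\boldsymbol u}|\ge1/4$, or $|A_{\boldsymbol v}|\le5/4$ and $|A_{\boldsymbol u}\setminus A_{\boldsymbol v}|\ge1/4$. In both cases,
$$p(\boldsymbol u,\boldsymbol v)\ge e^{-5/4}(1-e^{-1/4})>1/16. \tag{7}$$
Suppose instead that $\gamma=\|\boldsymbol u-\boldsymbol v\|/r\le1$, and put $a=\min(\|\boldsymbol u-\boldsymbol y\|,\|\boldsymbol v-\boldsymbol y\|)/r$. Then
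$$p(\boldsymbol u,\boldsymbol v)\le\gamma(2a+\gamma)e^{-a^2}\le2\gamma. \tag{8}$$

*2) The decoder.* The sink keeps a probability distribution $w$ on $\mathcal U$, initially uniform. At each step it finds the least $\tilde r$ for which a closed ball of radius $\tilde r$, centered at some codeword $\boldsymbol y$, has weight greater than $1/2$. It asks the query with center $\boldsymbol y$ and radius $r=\max(\tilde r,C_2\varepsilon)$. It then halves the weight of every codeword that would have answered differently, and renormalizes. After $T$ steps, it outputs the center of a uniformly chosen step.

Call a step *bad* if $\|\boldsymbol y-\boldsymbol u^\star\|>2C_2\varepsilon$. Let $D$ be the weight of the codewords whose answer differs from that of $\boldsymbol u^\star$. We claim that $\mathbb ED\ge1/128$ in a bad step, conditionally on the past.

If $r=C_2\varepsilon$, then (7) applies to $\boldsymbol u^\star$ and each codeword of the ball, so $\mathbb ED\ge1/32$. Otherwise $r=\tilde r$, and every open ball of radius $r$ around a codeword has weight at most $1/2$. Two independent draws from $w$ then satisfy the hypothesis of (7) with probability at least $1/4$. If their answers differ, one of them differs from the answer of $\boldsymbol u^\star$. Hence $2\,\mathbb ED\ge1/64$, which proves the claim.

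If $\boldsymbol x$ and $\boldsymbol u^\star$ give the same answer, then $\ln w(\boldsymbol u^\star)$ increases by at least $D/2$. Otherwise its increment is at least $-\ln2\ge D/2-2$. By (8), the second case has probability at most $2/C_2$. The total increase is at most $H\ln2$, so
$$\frac{\mathbb E[\text{number of bad steps}]}{256}\le H+\frac{4T}{C_2}.$$
With $T=5120H$ and $C_2=20480$, the chosen step is bad with probability at most $1/10$. Otherwise the error is at most $(2C_2+1)\varepsilon$.

### F. Proof of Theorem 6

Put $b_j=\beta^j+10\varepsilon$ and $\boldsymbol\theta^0=\boldsymbol0$. Suppose that $\boldsymbol\theta^j$ is $K$-sparse and $\|\boldsymbol\theta^j-\boldsymbol\theta\|\le b_j$. The sink broadcasts $\boldsymbol\theta^j$, and each sensor computes its own entry of $\boldsymbol\rho=\boldsymbol x-\boldsymbol\Phi\boldsymbol\theta^j$. By the RIP, $\|\boldsymbol\rho\|\le2b_j$.

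Let $q=600K/\beta^2$. In each of $C\log(2nt)$ parallel trials, sensor $i$ reports with probability $p_i=\min\{1,q\rho_i^2/(2b_j)^2\}$. Each trial has at most $q$ expected packets.

From the reports, the sink can form $\sum_{i\text{ reporting}}\Phi_{il}\rho_i/p_i$. This is an unbiased estimate of the entry $g_l$ of $\boldsymbol g=\boldsymbol\Phi^{\mathsf T}\boldsymbol\rho$. As in (5), its variance is at most $4b_j^2(1+\delta)/q$. Let $\hat g_l$ be the median over the trials. Except with probability $1/(10t)$,
$$\max_l|\hat g_l-g_l|\le4.12\,b_j/\sqrt q.$$

Let $\boldsymbol\theta^{j+1}$ keep the $K$ largest entries, in absolute value, of $\boldsymbol v=\boldsymbol\theta^j+\hat{\boldsymbol g}$. Let $\mathcal J$ be the union of the supports of $\boldsymbol\theta$ and $\boldsymbol\theta^{j+1}$. As $\boldsymbol\theta^{j+1}$ is a best $K$-term approximation of $\boldsymbol v_{\mathcal J}$, we have $\|\boldsymbol\theta^{j+1}-\boldsymbol\theta\|\le2\|(\boldsymbol v-\boldsymbol\theta)_{\mathcal J}\|$. Furthermore,
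$$\boldsymbol v-\boldsymbol\theta=(\boldsymbol I-\boldsymbol\Phi^{\mathsf T}\boldsymbol\Phi)(\boldsymbol\theta^j-\boldsymbol\theta)+\boldsymbol\Phi^{\mathsf T}\boldsymbol e+(\hat{\boldsymbol g}-\boldsymbol g).$$
The RIP of order $3K$ and $|\mathcal J|\le2K$ now give
$$\|\boldsymbol\theta^{j+1}-\boldsymbol\theta\|\le2(\delta b_j+1.03\varepsilon+0.24\beta b_j)\le\beta b_j+3\varepsilon\le b_{j+1}.$$
Induction proves the error bound, and Markov's inequality bounds the number of packets.

### G. Proof of Theorem 7

*1) Upper bound.* Each sensor draws an identifier of $\lceil4\log N\rceil$ bits and becomes a *landmark* with probability $\min(1,C\log N/V)$. Put $R'=\lfloor R/3\rfloor$. By Chernoff bounds, all of the following hold with probability at least $0.99$:

- the identifiers are distinct;
- every sensor is within $R'$ of a landmark;
- every view contains $O(\log N)$ landmarks;
- there are $O(N\log N/V)$ landmarks in total.

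In the first round, each landmark reports, together with its own identifier, the identifier and offset of every landmark in its view. It also reports the offset of any visible corner of the grid. This takes $O(N\log^2N/V)$ packets. The landmarks nearest to two adjacent sensors are within $2R'+1\le R$ of each other. Hence the reported graph is connected, and the sink can locate all landmarks.

Assign each sensor to its nearest landmark, with ties broken by identifiers. Each landmark can determine its block and the block's readings from its view. Run Appendix B on these blocks, naming each coordinate by an identifier and a local index. Its first round uses the reference $\boldsymbol0$ and needs no positions, so it can run together with the landmark reports. The larger number of blocks replaces $\Gamma$ by at most $C\Gamma\log N$. Since $t\le\log N$, the upper bound follows.

*2) Lower bound.* Theorem 3 applies to anonymous protocols, so it remains to prove $S\ge cN/(t^3BV)$. Put $\ell=9tR$. If $\ell>\sqrt N/10$, the bound $S\ge1$ suffices. Otherwise choose sites $a_1,a_2$ at distance at least $\sqrt N/4$ from each other and from the boundary.

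In *world $m$*, the reading is one at $a_m$ and zero elsewhere. No output is successful for both worlds. Fix the sink's randomness. Couple the worlds by exchanging the private bits in the squares of radius $(3t+1)R$ around $a_1$ and $a_2$.

In round $j$, call a sensor *audible* if it is within $3jR$ of the nonzero reading, or at distance at least $\ell-3jR$ from both sites. Let $\pi^*$ be the transcript that results when only audible sensors are heard. Since $\ell>(6t+2)R$, the audible sensors have the same multiset of views in both worlds. Thus $\pi^*$ is the same in both worlds.

Call a view *blank* if it contains neither the boundary nor a nonzero reading. For a partial transcript $\pi$, let $q(\pi)$ be the probability, over fresh private bits, that some sensor in an $R\times R$ square with blank views transmits after $\pi$. Put $q_0=c/t^3$. In each world we exclude two events.

First, consider the inaudible sensors of round $j$. Their views are blank and are disjoint from the views of all sensors that were audible in earlier rounds. Their private bits are therefore independent of the earlier transcript $\pi^*_{<j}$. These sensors are covered by $Ct^2$ squares of side $R$. Hence, except with probability $Ct^3q_0\le1/20$, no inaudible sensor would transmit in any round with $q(\pi^*_{<j})\le q_0$.

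Second, choose $M\ge cN/V$ squares of side $R$ whose sensors have blank views, with views from different squares disjoint. Suppose that $1\le S\le cq_0M/B$. For a fixed $\pi$ with $q(\pi)>q_0$, the probability that at most $S$ of these squares transmit after $\pi$ is at most $e^{-q_0M/8}$. By (F1), there are at most $t2^{2BS}$ partial transcripts with at most $S$ packets. For small $c$, a union bound shows that, except with probability $1/20$, every such transcript with $q(\pi)>q_0$ would be followed by more than $S$ packets.

Outside these two events, a run with at most $S$ packets has transcript $\pi^*$. Indeed, if it agrees with $\pi^*$ before round $j$, then $q(\pi^*_{<j})\le q_0$, so only audible sensors transmit in round $j$. The success probabilities in the two worlds therefore sum to at most $1+2/10<4/3$. This contradiction gives $S\ge cN/(t^3BV)$.
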